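# How Coarsely Can Two Hierarchical Endpoints Be Recorded? Limits on Estimating the Win Ratio under Prespecified Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal S$-score method of Liu et al. (2026a) estimates the win ratio (WR) for a terminal event followed by a second endpoint. Its variance theory is derived for finitely many outcome values, and rounding is suggested for continuous outcomes. We ask how coarse the recording can be if the WR of the unrounded endpoints is to be estimated at the rate $n^{-1/2}$, uniformly over bounded densities. Each participant may have their own cut points, at least $w$ apart and chosen independently of the outcomes. A common regular grid requires $w=O(n^{-1/2})$. We prove that every such design and estimator has worst-case root mean square error at least of order $n^{-1/2}\{1+w\sqrt{\log n\,\log\log n}\}$. We then construct a design that attains this bound within a factor $\sqrt{\log\log n}$, under non-informative censoring with recorded follow-up status, missingness at random, and positivity. Its participants share randomly placed clusters of cut points, and one cut point per participant loses only a logarithmic factor. The sharing is essential: with fixed or independently drawn cut points, the best rate is $n^{-1/2}+(w^2/n)^{2/5}$.

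## 1 Introduction

Many randomized trials rank survival first and a measure of function or quality of life second. The win ratio (WR) summarizes such a hierarchy by comparing a treated participant with a control participant (Finkelstein and Schoenfeld, 1999; Pocock et al., 2012). Liu et al. (2026a) merge the two endpoints into one variable, the $\mathcal S$-score, for which a missing second endpoint acts as right censoring. They estimate the WR from two Kaplan–Meier curves, as Efron (1967) did for a single endpoint.

Their variance derivations, and their covariate-adjusted estimator, are developed for outcomes with finite support. For continuous outcomes they suggest coarsening into categories, such as days or months. Coarsening also occurs before any analysis, when an event is ascertained only at visits or when exact dates cannot be released. Merging values changes measures of concordance (Agresti, 1976). We therefore ask how much resolution the WR of the original endpoints needs, and whether better cut points can reduce that need.

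Recent work on win statistics addresses other kinds of incomplete data. Liu et al. (2026b) treat several ordinal endpoints with missing values. Fang and Li (2026) and Li (2026) develop doubly robust and efficient estimators under right censoring. Li, Lei and Dong (2026) replace unresolved comparisons by model-based probabilities. For interval-censored data, smooth linear functionals can be estimated at the rate $n^{-1/2}$ from one or two inspections per participant (Huang and Wellner, 1995; Geskus and Groeneboom, 1997). The win probability is bilinear, however, and those results do not give a uniform rate for it. We know of no earlier lower bound for it that ranges over coarsening designs.

In this paper, we determine the required resolution up to a factor $\sqrt{\log\log n}$, for bounded densities and cut points chosen independently of the outcomes. It is $(\log n)^{-1/2+o(1)}$, compared with $n^{-1/2}$ for ordinary rounding. Rounding can thus be improved enormously, but no fixed resolution gives the rate $n^{-1/2}$.

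Several tools are borrowed. The lower bounds compare two mixtures (Tsybakov, 2009), with random bumps as in the theory of quadratic functionals (Bickel and Ritov, 1988). The estimator combines Calderón's (1964) reproducing formula, multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), and thresholding for quadratic functionals (Collier et al., 2017). Shared randomness is known to help in distributed testing (Acharya et al., 2020; Szabó et al., 2023). The main new step is a prior on a tree of intervals, together with an inequality showing that each cut point is effectively informative at only one scale.

Section 2 gives the set-up, the results and the construction. Section 3 compares the designs, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and set-up

There are two groups, $z\in\{a,b\}$, each with $n$ independent and identically distributed participants. Time is scaled so that the horizon is 1. The first endpoint $Y_1$ is the terminal event time $T$, with all values $T>1$ merged. The second endpoint $Y_2\in(0,1]$ exists when $T>1$. Larger values are better.

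In group $z$, let $F_{1z}(t)=P(T\le t)$ for $t\le1$, let $s_z=P(T>1)$, and let $F_{2z}$ be the distribution function of $Y_2$ given $T>1$. Write $C_1$ for the censoring time, $A=I(C_1\ge1)$, and $R_2$ for the indicator that $Y_2$ is observed.

**Assumption 1 (Bounded densities).** $F_{1z}$ and $F_{2z}$ have densities bounded by a fixed $\bar f\ge1$.

**Assumption 2 (Non-informative censoring with recorded follow-up).** Within each group, $C_1$ is independent of $(Y_1,Y_2)$. The indicator $A$ is recorded for every participant.

**Assumption 3 (Missing at random and positivity).** Within each group, $R_2$ is independent of $Y_2$ given $A=1$ and $T>1$. Moreover, $P(A=1,T>1,R_2=1)\ge p_0$ for a fixed $p_0\in(0,1/2]$.

Let $\mathcal P$ be the set of laws satisfying these assumptions. The recording of $A$ holds under administrative censoring. Liu et al. (2026a) do not require it, and we use it only in the upper bounds.

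A *design of resolution* $w\in(0,1]$ is a joint distribution of finite sets $\mathcal C_1,\dots,\mathcal C_{2n}\subset(0,1)$, independent of all participants' outcomes, censoring and missingness. Any two points of the same set must be at least $w$ apart. The set $\mathcal C_i$ is known to the analyst and divides $(0,1]$ into left-open cells. An observed endpoint value of participant $i$ in $(0,1]$ is recorded only through its cell. For $w=1$, the restriction says simply that each participant has at most one cut point.

Throughout, $c$ and $C$ are positive constants depending at most on $\bar f$ and $p_0$. All results hold for $n$ above a threshold that does not depend on $w$.

### 2.2 The win ratio estimand and conventional rounding

For sub-distribution functions on $(0,1]$, put
$$B(F,G)=\iint\operatorname{sgn}(s-t)\,dF(s)\,dG(t).$$
Under Assumption 1 there are no overall ties, so
$$\theta^{\rm WR}=\frac{1+\nu}{1-\nu},\qquad \nu=s_a-s_b+B(F_{1a},F_{1b})+s_as_bB(F_{2a},F_{2b}).\tag{1}$$
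The minimax risk of a design $\mathcal D$ is
$$\mathcal R_n(\mathcal D)=\inf_{\widehat\nu}\sup_{P\in\mathcal P}\{E(\widehat\nu-\nu)^2\}^{1/2}.$$
The expectation includes the draw of the cut points, and estimators may be randomized.

**Remark 1.** All results also hold for estimating $\theta^{\rm WR}$ when $\mathcal P$ is restricted to $\theta^{\rm WR}\le\Theta$, for a fixed $\Theta\ge2$ on which the constants may depend. The map in (1) is bi-Lipschitz on that range, and our lower bounds use only laws with $|\nu|\le1/8$.

Rounding corresponds to the *common grid* $\mathcal C_i=w\mathbb Z\cap(0,1)$. Rounding calendar dates under staggered entry corresponds to the *shifted grid* $\mathcal C_i=(\zeta_i+w\mathbb Z)\cap(0,1)$, with independent uniform shifts $\zeta_i\in(0,w]$.

**Proposition 1.** *Under Assumptions 1–3, the common grid has $\mathcal R_n\asymp n^{-1/2}+w$. The shifted grid satisfies*
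$$c(n^{-1/2}+w^{1/5}n^{-2/5})\le\mathcal R_n\le C(n^{-1/2}+w).$$
*For either grid, the rate $n^{-1/2}$ is attainable if and only if $w=O(n^{-1/2})$.*

### 2.3 A lower bound for all prespecified designs

**Theorem 1.** *Under Assumptions 1–3, every design $\mathcal D$ of resolution $w$ satisfies*
$$\mathcal R_n(\mathcal D)\ge c\,\frac{1+w\sqrt{\log n\,\log\log n}}{\sqrt n}.$$
*This remains true when there is no censoring, nothing is missing, and $Y_2$ is recorded exactly.*

The proof is in Appendix A.2. Informally, small oscillations of the two densities can change the WR on each of about $\log n$ scales. A cluster of cut points is either too small to resolve a given scale or wastefully large for it, except at about one scale. The design must therefore divide its cut points among the scales. The iterated logarithm is the cost of distinguishing rare oscillations from noise.

### 2.4 A design and estimator that nearly attain the bound

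**Theorem 2.** *Under Assumptions 1–3, for every $w\in(0,1]$ there is a design $\mathcal D$ of resolution $w$ with*
$$\mathcal R_n(\mathcal D)\le C\,\frac{1+w\sqrt{\log n}\,\log\log n}{\sqrt n}.$$

We give the construction here and verify it in Appendices A.3 and A.4.

**Reduction to one variable.** In group $z$, let $g_z=P(A=1)$ and $p_z=P(A=1,T>1,R_2=1)$. By Assumptions 2 and 3,
$$P(A=1,T\le t)=g_zF_{1z}(t),\qquad P(A=1,T>1,R_2=1,Y_2\le t)=p_zF_{2z}(t).$$
Sample proportions estimate $g_z$, $p_z$ and $g_zs_z$ at the rate $n^{-1/2}$, and the estimates of $g_z$ and $p_z$ may be truncated below at $p_0$. By (1) and bilinearity, it suffices to solve the following problem once for each endpoint, using the same cut points.

A variable $X\in(0,1]\cup\{\infty\}$ has sub-distribution function $F_z$ in group $z$, with density at most $\bar f$. We wish to estimate $B=B(F_a,F_b)$. For participant $i$, we know $I(X\le t)$ for $t\in\mathcal C_i$ and for every real $t\notin(0,1)$. Cut points outside $(0,1)$ can therefore be discarded from the sets below.

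**Decomposition by scale.** Fix a smooth nonzero $\psi$ with compact support in $(0,1)$ and $\int\psi=0$. Define
$$\eta(y)=\int\psi(t+y)\psi'(t)\,dt,\qquad \kappa(x)=\int_0^x\frac{\eta(y)}{y}\,dy.$$
After rescaling $\psi$, the function $\kappa$ is smooth and equals $\operatorname{sgn}(x)$ for $|x|\ge1$. Put
$$B_u=\iint\kappa\Big(\frac{s-t}{u}\Big)dF_a(s)\,dF_b(t),$$
$$\alpha(x,u)=\frac1u\int\psi\Big(\frac{t-x}{u}\Big)dF_a(t),\qquad \beta(x,u)=\frac1u\int\psi'\Big(\frac{t-x}{u}\Big)dF_b(t).$$
Then
$$|B-B_u|\le Cu,\qquad B_{u_1}-B_{u_0}=\int_{u_1}^{u_0}\!\!\int\alpha\beta\,dx\,du,\qquad \int_0^\infty\!\!\int(\alpha^2+\beta^2)\,dx\,\frac{du}{u}\le C.\tag{2}$$

**Broad scales.** Use $\lfloor n/2\rfloor$ participants in each group. Let $\omega_j(t)=(1-|t/w-j|)_+$ for $0\le j\le\lceil1/w\rceil$. Each participant independently draws a uniform residue class modulo 4. For every $j$ in that class, they receive the cut point $(j-2)w$ and a cut point $t_j$ uniform on $[(j-1)w,(j+1)w]$. Define the random linear functional
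$$\mathcal U\chi=-8w\sum_{j\text{ in the class}}(\chi\omega_j)'(t_j)\,I\{(j-2)w<X\le t_j\}.$$
For a pair of participants from different groups, apply their functionals to the respective arguments of $\kappa\{(s-t)/u\}$. The average $\widehat B_u$ over all pairs satisfies
$$E(\widehat B_u-B_u)^2\le C\Big(\frac1n+\frac{w^4}{n^2u^3}\Big),\qquad 0<u\le1.\tag{3}$$

**Fine scales.** Let $L=\lceil\log_2n\rceil$, $D=\lceil\log_2L\rceil$ and $\lambda=\lambda_0D$, where $\lambda_0\ge1$ is a sufficiently large constant. We may assume $w\ge1/L$, since the design for $1/L$ proves Theorem 2 for all smaller $w$. Set
$$\delta^2=48\lambda(D+1)Lw^2/n.$$
Choose integers $k_0,k_1$ with $u_0=2^{1-k_0}\in[n^{-1/3},2n^{-1/3})$ and $u_1=2^{-k_1}\in[\delta,2\delta)$. For $k_0\le k\le k_1$ and $0\le d\le D_k=\min(D,k_1-k)$, put
$$m_{kd}=\lceil w\,4^{-k-d}/\delta^2\rceil,\qquad r_{kd}=\lambda w\,4^{k+d}.$$
Call $(jw,(j+1)w]$ block $j$, for $-1\le j<\lceil1/w\rceil$. The remaining participants are used as follows.

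1. For each block and each $(k,d)$, draw $m_{kd}$ independent *sites* $(x,u)$, uniformly on the product of the block and $(2^{-k},2^{1-k}]$. Both groups share these sites.
2. Independently in each group, select a Poisson$(n/4)$ number of participants. If too few remain, report $\widehat B=0$.
3. Each selected participant independently draws a uniform residue class modulo 4. In each block $j$ of that class, they choose at most one site, with probability $16r_{kd}/n$ for each site of type $(k,d)$.
4. A participant who chooses $(x,u)$ in block $j$ receives the cut points $(j-1)w$ and $x+uV$, with $V$ uniform on $(0,1)$. The site *records* $V$ if $(j-1)w<X\le x+uV$.

At a site of type $(k,d)$, sum over the recorded values to form
$$\widehat\alpha=-\frac1{r_{kd}u}\sum_{\text{group }a}\psi'(V),\qquad \widehat\beta=-\frac1{r_{kd}u}\sum_{\text{group }b}\psi''(V),$$
$$\widehat g_d=\begin{cases}\widehat\alpha\widehat\beta\;I\{\max(|\widehat\alpha|,|\widehat\beta|)>2^{-d}\},&d<D_k,\\ \widehat\alpha\widehat\beta,&d=D_k.\end{cases}$$
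At the same site, keep each record independently with probability $1/4$, and compute $\widehat g_{d-1}$ from these records by the formulas for type $(k,d-1)$. Set $\widehat g_{-1}=0$. The estimator is
$$\widehat B=\widehat B_{u_0}+\sum_{\text{sites}}\frac{w2^{-k}}{m_{kd}}(\widehat g_d-\widehat g_{d-1}),\tag{4}$$
truncated to $[-1,1]$.

### 2.5 Designs without shared randomness

Call a design *independent* if $\mathcal C_1,\dots,\mathcal C_{2n}$ are independent. This includes all deterministic schedules and all schedules with independently jittered visits.

**Proposition 2.** *Under Assumptions 1–3, the infimum of $\mathcal R_n(\mathcal D)$ over independent designs of resolution $w$ is of exact order*
$$n^{-1/2}+(w^2/n)^{2/5}.$$

The exponent $2/5$ is the one suggested by Bickel and Ritov (1988) for half a derivative of a Lipschitz function. The proposition serves as a benchmark for Theorem 2.

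## 3 Comparison of Designs

Table 1 collects the consequences of Section 2.

**Table 1.** Resolution required for the rate $n^{-1/2}$ under Assumptions 1–3.

| Design | Necessary order of $w$ | Sufficient order of $w$ |
|---|---|---|
| Common grid | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Shifted grid | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Best independent design | $O(n^{-1/8})$ | $O(n^{-1/8})$ |
| Best prespecified design | $O(1/\sqrt{\log n\,\log\log n})$ | $O(1/\{\sqrt{\log n}\,\log\log n\})$ |

The case $w=1$ shows the contrast most clearly. Each observed endpoint is then compared with a single threshold. Independent thresholds give at best the rate $n^{-2/5}$. Shared random clusters give $n^{-1/2}(\log n)^{1/2+o(1)}$, and the exponent $1/2$ of the logarithm cannot be lowered.

**Remark 2.** Theorem 2 averages over the draw of the sites. Once they are drawn, Proposition 2 implies that some law in $\mathcal P$ is difficult for that draw. The gain arises because the outcome distributions do not depend on the draw, just as potential outcomes do not depend on the treatment allocation.

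## 4 Concluding Remarks

We have measured how far the rounding device of Liu et al. (2026a) can be improved when the target is the WR of the unrounded endpoints. For bounded densities and prespecified cut points, the required resolution can be relaxed from $n^{-1/2}$ to $(\log n)^{-1/2+o(1)}$, and no further.

The results have several limitations. First, Theorems 1 and 2 differ by a factor $\sqrt{\log\log n}$, which we have not removed. Second, Theorem 1 does not cover cut points that depend on earlier outcomes, or designs that give one participant two arbitrarily close cut points. Third, our upper bounds require recorded follow-up status and do not allow covariate-dependent missingness.

Finally, these are worst-case rates. The constants are not optimized, and we have neither run simulations nor derived a variance estimator for (4). Whether a simpler clustered design helps at the sample sizes of actual trials remains open.

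## A Appendix: Technical Proofs

### A.1 Tools for the lower bounds

**Reduction to testing.** Suppose one prior on $\mathcal P$ gives $\nu\le\nu_0$ and another gives $\nu\ge\nu_0+2\varepsilon$, each with probability at least $7/8$. Suppose also that the two marginal laws of the data are within total variation distance $1/2$. Then
$$\mathcal R_n(\mathcal D)\ge\varepsilon/3.\tag{A.1}$$
Indeed, the error probabilities of the test $I(\widehat\nu>\nu_0+\varepsilon)$ sum to at least $1/2$. Under one of the priors, therefore, $P(|\widehat\nu-\nu|\ge\varepsilon)\ge1/8$.

In all laws used below, there is no censoring or missingness, and $Y_2$ is uniform in both groups. Take $F_{1b}(t)=t/2$, and compare $F_{1a}(t)=t/2$ with $F_{1a}(t)=(1/2-cn^{-1/2})t$. The chi-square divergence per participant in group $a$ is $O(c^2/n)$ even for exact data, and $\nu$ changes by $cn^{-1/2}$. Thus every design has $\mathcal R_n\ge cn^{-1/2}$.

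**A family of laws.** Fix a smooth nonzero $\varphi$ with compact support in $(0,1)$, with $\int\varphi=0$ and $|\varphi|,|\varphi'|,|\varphi''|\le1/4$. For disjoint intervals $v=(x_v,x_v+|v|]\subset(0,1]$ and coefficients $\sigma_v,\sigma'_v\in[-1,1]$, set
$$F_{1a}(t)=\frac t2+\sum_v\sigma_v|v|\,\varphi\Big(\frac{t-x_v}{|v|}\Big),\qquad F_{1b}(t)=\frac t2+\sum_v\sigma'_v|v|\,\varphi'\Big(\frac{t-x_v}{|v|}\Big).\tag{A.2}$$
The densities lie in $[1/4,3/4]$ and $s_a=s_b=1/2$, so these laws belong to $\mathcal P$. We have $B(F,G)=\int G\,dF-\int F\,dG$. The cross terms with $t/2$ vanish because $\varphi$ and $\varphi'$ integrate to zero. Hence
$$\nu=c_\varphi\sum_v\sigma_v\sigma'_v|v|^2,\qquad c_\varphi=2\int(\varphi')^2\in(0,1/8].\tag{A.3}$$

**Likelihood ratios.** Fix the cut points of participant $i$. Let $F$, $F+\Delta$ and $F+\Delta'$ be functions of the form (A.2) for that participant's group. The likelihood ratios of the last two with respect to $F$ have product moment $1+\langle\Delta,\Delta'\rangle_i$ under $F$, where
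$$\langle\Delta,\Delta'\rangle_i=\sum_Q\frac{\Delta(Q)\Delta'(Q)}{F(Q)}.$$
Here $Q$ ranges over the participant's cells, and $\Delta(Q)$ is the increment over $Q$. Observing $Y_2$ exactly does not change these ratios.

A cell with an endpoint in $(1/4,1/2]$ has length at least $w/4$, and hence probability at least $w/16$. If $\Delta$ and $\Delta'$ vanish outside $(1/4,1/2]$, it follows that
$$|\langle\Delta,\Delta'\rangle_i|\le\frac{16}{w}\sum_Q\sum_{t,t'\in\partial Q}|\Delta(t)\Delta'(t')|.\tag{A.4}$$
Each participant has at most $2/w$ cut points in $(1/4,1/2]$, so the trial has at most $4n/w$.

### A.2 Proof of Theorem 1

**The priors.** Put $N=n/w^2\ge n$. Consider the dyadic subintervals of $(1/4,1/2]$ with lengths in $[N^{-9/20},N^{-1/3}]$. They form a forest with $L\asymp\log N$ levels. Within this subsection, let
$$q=1/L,\qquad \lambda=(\log L)/64,\qquad \gamma=c_0\sqrt{L\lambda/N},$$
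where $c_0$ is a small absolute constant.

For $\tau\in[0,1]$, the prior $\pi_\tau$ gives each interval $v$ an independent state $\xi_v$. The interval is unmarked with probability $1-q$. It carries the mark $(\sigma,\sigma')\in\{-1,1\}^2$ with probability
$$\frac q4(1+\rho_v\sigma\sigma'),\qquad \rho_v=\frac{\tau\gamma}{|v|}.$$
For large $n$, all $\rho_v\le1/2$. The law indexed by $\xi$ is (A.2), summed over the marked intervals that have no marked ancestor. These intervals are disjoint.

By (A.3),
$$E_\tau\nu=\frac{c_\varphi\tau\gamma}{4}\sum_{l=0}^{L-1}q(1-q)^l.$$
This is zero for $\tau=0$ and at least $c_\varphi\gamma/8$ for $\tau=1$. Different trees contribute independently to $\nu$, and a tree with root $v$ contributes at most $c_\varphi|v|^2$ in absolute value. Thus $\operatorname{Var}_\tau\nu\le c_\varphi^2/N=o(\gamma^2)$. The separation required in (A.1) therefore holds with $\varepsilon=c_\varphi\gamma/32$.

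It remains to bound the total variation distance. We do so conditionally on all cut points, with a bound that does not depend on them.

**The derivative along the priors.** Let $\mathcal T\in[0,1]$ be any statistic, and put $g(\xi)=E(\mathcal T\mid\xi)$. Write $\xi^{v,\sigma,\sigma'}$ for $\xi$ with the state of $v$ replaced by the mark $(\sigma,\sigma')$. Then
$$\frac{d}{d\tau}E_\tau\mathcal T=\sum_v\frac{q\gamma}{4|v|}\,E_\tau\sum_{\sigma,\sigma'}\sigma\sigma'g(\xi^{v,\sigma,\sigma'}).\tag{A.5}$$
Let $n_v$ count the cut points in $v$ over all participants, and put $J_v=n_v|v|^2/w$. Halving an interval divides $|v|^2$ by four and cannot increase $n_v$, so
$$J_{\rm child}\le J_{\rm parent}/4.\tag{A.6}$$
Call $v$ *heavy* if $J_v\ge\lambda$, and *light* otherwise.

**Heavy intervals.** Let $S_v=\sigma\sigma'/(1+\rho_v\sigma\sigma')$ if $v$ carries the mark $(\sigma,\sigma')$, and $S_v=0$ if it is unmarked. The term of $v$ in (A.5) equals $(\gamma/|v|)E_\tau(\mathcal TS_v)$. The $S_v$ are independent and centered, with variance at most $2q$.

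By (A.6), the sum of $1/J_v$ over the heavy intervals containing any one cut point is at most $4/(3\lambda)$. Consequently,
$$\sum_{v\text{ heavy}}\frac1{|v|^2}=\frac1w\sum_{v\text{ heavy}}\frac{n_v}{J_v}\le\frac1w\cdot\frac{4n}{w}\cdot\frac4{3\lambda}=\frac{16N}{3\lambda}.$$
By the Cauchy–Schwarz inequality, the heavy terms of (A.5) sum in absolute value to at most $\{32q\gamma^2N/(3\lambda)\}^{1/2}\le4c_0$.

**Light intervals.** Under $\xi^{v,\sigma,\sigma'}$, the law of group $a$ does not depend on $\sigma'$, and that of group $b$ does not depend on $\sigma$. Let $\Lambda^a_{v,\sigma}$ and $\Lambda^b_{v,\sigma'}$ be the likelihood ratios of the two groups with respect to $\xi$. The term of $v$ in (A.5) equals $(q\gamma/|v|)E_\tau(\mathcal TW_v)$, where
$$W_v=\tfrac14(\Lambda^a_{v,1}-\Lambda^a_{v,-1})(\Lambda^b_{v,1}-\Lambda^b_{v,-1}).$$

Changing the state of $v$ changes each $F_{1z}$ only inside $v$, and by at most $|v|/2$. Let $n_{uv}$ count, over all participants, the triples $(Q,t,t')$ with $t\in\partial Q\cap u$ and $t'\in\partial Q\cap v$. Put $J_{uv}=4|u||v|n_{uv}/w$.

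By (A.4) and independence of participants, the product moment of two likelihood ratios from the same group, one for $u$ and one for $v$, differs from 1 by at most $e^{J_{uv}}-1$. The groups are independent given $\xi$, so
$$|E(W_uW_v\mid\xi)|\le(e^{J_{uv}}-1)^2\le J_{uv}^2e^{2J_{uv}}.$$
A cut point bounds two cells, each with two endpoints. Hence $n_{uv}\le4\min(n_u,n_v)$, which gives $J_{uv}\le16\sqrt{J_uJ_v}$. For the same reason, the sum of $n_{uv}$ over ordered pairs from a family of disjoint intervals is at most $16n/w$.

Let $\mathcal G_d$ be the set of light intervals with exactly $d$ light proper ancestors. Its members are disjoint, and (A.6) gives $J_v\le\lambda4^{-d}$ on it. Therefore
$$E_\tau\Big(\sum_{v\in\mathcal G_d}\frac{q\gamma}{|v|}W_v\Big)^2\le q^2\gamma^2\cdot16\lambda4^{-d}e^{32\lambda}\sum_{u,v\in\mathcal G_d}\frac{4n_{uv}}w\le1024\,c_0^2\,\frac{\lambda^2}{\sqrt L}\,4^{-d},$$
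where we used $e^{32\lambda}=\sqrt L$. The ratio $\lambda^2/\sqrt L$ is bounded. Taking square roots and summing over $d$ bounds the light terms of (A.5) by $Cc_0$.

**Conclusion.** Integrating (A.5) gives $|E_1\mathcal T-E_0\mathcal T|\le Cc_0\le1/2$ for small $c_0$. The cut points have the same law under both priors, so this also holds unconditionally. By (A.1),
$$\mathcal R_n(\mathcal D)\ge c\gamma\ge cw\sqrt{\log n\,\log\log n/n}.$$
Together with the bound $cn^{-1/2}$, this proves the theorem. ∎

### A.3 Proof of Equations (2) and (3)

Let $\Psi(y)=\int\psi(t+y)\psi(t)\,dt$. It is smooth, even, supported in $(-1,1)$ and maximal at zero. Since $\eta=-\Psi'$, the function $\kappa$ is smooth and odd. For $x\ge1$, integration by parts gives
$$\kappa(x)=\int_0^\infty\frac{\Psi(0)-\Psi(y)}{y^2}\,dy>0.$$
This justifies the rescaling of $\psi$.

The function $\kappa-\operatorname{sgn}$ is bounded and supported in $[-1,1]$, which gives the first part of (2). Next,
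$$\int\alpha\beta\,dx=\iint\frac1u\,\eta\Big(\frac{s-t}u\Big)dF_a(s)\,dF_b(t)=-\frac{dB_u}{du},$$
which gives the second. By Plancherel's identity, $\iint\alpha^2\,dx\,du/u$ is a constant multiple of $\|F_a'\|_2^2\int_0^\infty|\mathcal F\psi(y)|^2\,dy/y$, where $\mathcal F$ is the Fourier transform. The last integral is finite because $\psi$ is smooth, compactly supported and has integral zero. The same applies to $\psi'$ and $\beta$, which proves the third part.

For (3), note that the broad-scale cut points are at least $w$ apart and that $\sum_j\omega_j=1$ on $[0,1]$. For a participant with sub-distribution function $F$, integration by parts gives
$$E\,\mathcal U\chi=-\sum_j\int(\chi\omega_j)'(t)\{F(t)-F((j-2)w)\}\,dt=\int\chi\,dF.$$
At most one indicator in $\mathcal U\chi$ is nonzero, and each has conditional probability at most $3\bar fw$. Hence
$$E(\mathcal U\chi)^2\le Cw^2\sum_j\int\{(\chi\omega_j)'\}^2\le C\int_{-1}^3\{\chi^2+w^2(\chi')^2\}.\tag{A.7}$$

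Thus $\widehat B_u$ is an unbiased two-sample U-statistic for $B_u$. Its first-order projections apply $\mathcal U$ to functions such as $\chi(s)=\int\kappa\{(s-t)/u\}\,dF_b(t)$. Here $|\chi|\le\|\kappa\|_\infty$ and $|\chi'|\le\bar f\|\kappa'\|_1$, so these projections contribute $O(1/n)$ to the variance.

Applying (A.7) in each argument bounds the second moment of the pair statistic by $C(1+w^2/u+w^4/u^3)$, which is at most $C(1+w^4/u^3)$ for $u\le1$. The Hoeffding decomposition now gives (3). ∎

### A.4 Proof of Theorem 2

**The design is valid.** For large $n$ we have $k_0\le k_1$, there are at most $L$ values of $k$, and $u_0\le w$. In block $j$, the variable cut point lies in $(jw,(j+2)w]$. It is at least $w$ from $(j-1)w$ and from the next possible cut point, $(j+3)w$. The design therefore has resolution $w$.

Since $k+d\le k_1$, $4^{k_1}\le\delta^{-2}$ and $w\ge1/L$,
$$\sum_{k,d}m_{kd}r_{kd}\le\frac{\lambda(D+1)(Lw^2+2w)}{\delta^2}\le\frac n{16}.$$
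Thus the selection probabilities in each block sum to at most one.

The Poisson numbers exceed the available participants with probability at most $2e^{-cn}$. Because the estimator is truncated, we may analyze it with an unlimited supply, at a cost of $O(e^{-cn})$ in mean square error.

**The data at a site.** Condition on all site locations. The recording intervals of one participant are disjoint, so each participant produces at most one record. By Poisson marking, the records at different sites and in different groups are independent Poisson processes on $(0,1)$. At a site of type $(k,d)$ in block $j$, the intensity in group $z$ is
$$r_{kd}\{F_z(x+uy)-F_z((j-1)w)\}\le3\bar fw\,r_{kd},\qquad 0<y<1.$$
This depends only on that site's location. The summands in (4) are therefore independent unconditionally.

Integration by parts shows that $\widehat\alpha$ and $\widehat\beta$ are conditionally unbiased for $\alpha$ and $\beta$. Thinning by $1/4$ turns $r_{kd}$ into $r_{k,d-1}$. The conditional means of $\widehat g_d-\widehat g_{d-1}$ therefore telescope over $d$ to $E(\widehat g_{D_k}\mid x,u)=\alpha\beta$. By (2), the sum over sites in (4) has mean $B_{u_1}-B_{u_0}$.

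**The error at a site.** Fix $(x,u)$ at level $k$, and put $M=\max(|\alpha|,|\beta|)\le C$. At intensity $r_{kd}$, the errors $e_a=\widehat\alpha-\alpha$ and $e_b=\widehat\beta-\beta$ are independent centered compound Poisson variables.

Their variances are at most $Cw/(r_{kd}u^2)\le C4^{-d}/\lambda$. Their jumps are at most $C/(r_{kd}u)\le C4^{-d}/\lambda$, because $2^{-k}\le w$. The fourth-moment formula and Bernstein's inequality give
$$Ee_z^4\le C\,16^{-d}/\lambda^2,\qquad P(|e_z|>2^{-d-1})\le2e^{-c\lambda}.\tag{A.8}$$

Let $\mathcal E_d=E\{(\widehat g_d-\alpha\beta)^2\mid x,u\}$ and $\widehat M=\max(|\widehat\alpha|,|\widehat\beta|)$. For $0\le d<D_k$,
$$\widehat g_d-\alpha\beta=(\alpha e_b+\beta e_a)I(\widehat M>2^{-d})+e_ae_bI(\widehat M>2^{-d})-\alpha\beta\,I(\widehat M\le2^{-d}).$$
We bound the second moments of the three terms.

- The first is at most $CM^24^{-d}/\lambda$.
- If $M>2^{-d-1}$, the second is at most $C16^{-d}/\lambda^2\le CM^24^{-d}/\lambda$. Otherwise, $\widehat M>2^{-d}$ requires an error above $2^{-d-1}$. Then (A.8) and the Cauchy–Schwarz inequality give the bound $C16^{-d}e^{-c\lambda}$.
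- If $M\le2^{1-d}$, the third is at most $M^4$. Otherwise, $\widehat M\le2^{-d}$ requires an error of at least $M/2$. Chebyshev's inequality then gives the bound $CM^24^{-d}/\lambda$.

Hence
$$4^d\mathcal E_d\le C\big\{M^2/\lambda+4^dM^4I(M\le2^{1-d})+4^{-d}e^{-c\lambda}\big\}.$$
For $d=D_k$, the variance bounds give $4^d\mathcal E_d\le C(M^2+4^{-d})$. Also $\mathcal E_{-1}\le M^4\le CM^2$.

None of these constants depends on $\lambda_0$. Choose $\lambda_0$ so that $e^{-c\lambda}\le1/L$. Using $D\le\lambda$ and summing the geometric series, we obtain
$$\sum_{d=0}^{D_k}4^dE\{(\widehat g_d-\widehat g_{d-1})^2\mid x,u\}\le10\sum_{d=-1}^{D_k}4^d\mathcal E_d\le C(\alpha^2+\beta^2+L^{-1}+4^{-D_k}).\tag{A.9}$$

**Summing over sites.** A site is uniform on a rectangle of area $w2^{-k}$, on which
$$w2^{-k}/m_{kd}\le\delta^22^k4^d\le2\delta^24^d/u.$$
By independence and (A.9), the variance of the sum over sites in (4) is at most
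$$C\delta^2\sum_{k=k_0}^{k_1}\int_{2^{-k}}^{2^{1-k}}\!\!\int_{-1}^{2}(\alpha^2+\beta^2+L^{-1}+4^{-D_k})\,dx\,\frac{du}u\le C\delta^2.$$
The last step uses (2) and $\sum_k4^{-D_k}\le L4^{-D}+4/3\le C$.

Finally, (3) gives $E(\widehat B_{u_0}-B_{u_0})^2\le C/n$, and (2) gives $|B-B_{u_1}|\le C\delta$. Thus $\{E(\widehat B-B)^2\}^{1/2}\le C(n^{-1/2}+\delta)$. Since $\delta\asymp w\sqrt{\log n}\,\log\log n/\sqrt n$, the reduction in Section 2.4 completes the proof. ∎

### A.5 Proofs of Propositions 1 and 2

**Upper bounds.** We again use the reduction in Section 2.4. For either grid, replace each finite $X$ by the right endpoint of its cell. Average the sign of the difference over all pairs, scoring zero when a value is infinite. The sign can change only if the true values are within $w$ of each other. The bias is thus $O(w)$ and the variance is $O(1/n)$.

For Proposition 2, use $\widehat B_u$ alone with $u=(w^2/n)^{2/5}$. Its design is independent, and (2) and (3) give the stated rate.

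**The common grid.** In (A.2), take the $\lfloor1/w\rfloor$ complete cells, with all coefficients equal to one. The data have the same law as when all coefficients are zero. By (A.3), $\nu\ge c_\varphi w/2$. Apply (A.1).

**A bound for independent designs.** Suppose the coefficients in (A.2) are linear in a uniform vector $\sigma\in\{-1,1\}^K$. Let $\Delta_\sigma$ be the resulting perturbation in a participant's group. With reference function $t/2$, define a positive semidefinite matrix $\Gamma$ by
$$\sigma^\top\Gamma\widetilde\sigma=\sum_iE\langle\Delta_\sigma,\Delta_{\widetilde\sigma}\rangle_i,$$
where the expectation is over $\mathcal C_i$. For an independent design, the chi-square divergence of the mixture from the unperturbed law satisfies
$$1+\chi^2\le E\exp(\sigma^\top\Gamma\widetilde\sigma)\le E\exp(\|\Gamma\sigma\|^2/2)\le\exp(K\|\Gamma\|_{\rm op}^2/2).$$
Here $\widetilde\sigma$ is an independent copy of $\sigma$. The total variation distance is therefore at most $1/2$ when $K\|\Gamma\|_{\rm op}^2\le1$.

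**The lower bound in Proposition 2.** Divide $(1/4,1/2]$ into $2K$ intervals of length $\ell=1/(8K)$. Keep the $K$ intervals with the smallest expected numbers of cut points. Each of these has $En_v\le4n/(wK)$. Use independent signs $\sigma_v=\sigma'_v$ on them, so that $\nu=c_\varphi/(64K)$.

By (A.4), $\langle\Delta,\Delta\rangle_i\le(64/w)\sum_{t\in\mathcal C_i}\Delta(t)^2$. Hence $\|\Gamma\|_{\rm op}\le Cn\ell^2/(w^2K)$ and
$$K\|\Gamma\|_{\rm op}^2\le Cn^2/(w^4K^5).$$
Take $K=\lceil C'(n/w^2)^{2/5}\rceil$ with $C'$ large, and apply (A.1).

**The shifted grid.** For $w<n^{-1/2}$, the bound $cn^{-1/2}$ suffices. For $w>1/32$, Proposition 2 suffices. Otherwise, let $e(t)=(1-16|t-3/8|)_+$ and $\ell=w/K$. On the interval $(jw+(p-1)\ell,\,jw+p\ell]$, give both groups the coefficient $e(jw)\sigma_p$, for $1\le p\le K$. By (A.3),
$$\nu=c_\varphi K\ell^2\sum_je(jw)^2\ge c\ell.$$

All cut points of one participant have the same phase modulo $w$. The participant's likelihood therefore involves only one $\sigma_p$, and each $p$ has probability $1/K$. The perturbation has increment at most $Cw\ell$ over a cell. At most $C/w$ cells are affected, each with reference probability $w/2$.

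Thus $\Gamma$ is diagonal with entries at most $Cn\ell^2/K$, and $K\|\Gamma\|_{\rm op}^2\le Cn^2w^4/K^5$. Take $K=\lceil C'(nw^2)^{2/5}\rceil$. Since $nw^2\ge1$, we have $\ell\asymp w^{1/5}n^{-2/5}$, and (A.1) completes the proof. ∎
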